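# Double inertial extragradient algorithms for pseudomonotone variational inequalities that may have no solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We remove the solvability hypothesis from the convergence theorem for the double inertial Tseng method. The operator is pseudomonotone, Lipschitz continuous and sequentially weakly continuous in a real Hilbert space. The step-size is fixed or self-adaptive, and the parameters satisfy a condition weaker than that of Pakkaranang (2024). We prove that either the iterates converge weakly to a solution, or there is no solution and each ball contains only $O(N/\log N)$ of the first $N$ iterates. In the second case the norms tend to infinity under a compactness condition that always holds in finite dimension. In finite dimension, under a growth condition, every limiting direction of the iterates is a solution at infinity. For monotone operators we identify the strong limit of $u_k/k$. The compactness condition cannot be omitted: we construct an unsolvable problem on which the self-adaptive method, without inertia and with step-size parameter close to one, returns to a fixed ball infinitely often.

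**KEYWORDS:** double inertial method, inconsistent problem, pseudomonotone mapping, Tseng's extragradient method, variational inequalities

**MSC CLASSIFICATION:** 47J20, 47J25, 47H05, 65K15

## 1 | INTRODUCTION

Let $\mathcal D$ be a nonempty closed convex subset of a real Hilbert space $\mathcal E$, and let $\mathcal P:\mathcal E\to\mathcal E$. We study the variational inequality problem

$$\text{find }u^*\in\mathcal D\text{ such that }\langle\mathcal P(u^*),v-u^*\rangle\ge0\text{ for all }v\in\mathcal D,\tag{VIP}$$

whose solution set is denoted by $\Omega$. The usual hypotheses are the following.

- **(c1)** $\Omega\ne\emptyset$.
- **(c2)** $\mathcal P$ is pseudomonotone on $\mathcal D$: for $u,v\in\mathcal D$, $\langle\mathcal P(u),v-u\rangle\ge0$ implies $\langle\mathcal P(v),v-u\rangle\ge0$.
- **(c3)** $\mathcal P$ is $L$-Lipschitz continuous on $\mathcal E$.
- **(c4)** $u_k\rightharpoonup u$ implies $\mathcal P(u_k)\rightharpoonup\mathcal P(u)$.

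Conditions (c2)–(c4) can often be read off from a model. When $\mathcal D$ is unbounded, (c1) is harder to check. It fails, for example, for the optimality system of an infeasible convex program.

The extragradient method of Korpelevich [1] uses two projections per iteration. Tseng's method [2] uses one:

$$v_k=P_{\mathcal D}(u_k-\gamma\mathcal P(u_k)),\qquad u_{k+1}=v_k+\gamma[\mathcal P(u_k)-\mathcal P(v_k)].\tag{1.1}$$

Boţ, Csetnek and Vuong [3] proved its weak convergence for pseudomonotone operators, and Boţ, Sedlmayer and Vuong [4] added inertia and relaxation. Two inertial steps were used by Yao, Iyiola and Shehu [5] for the subgradient extragradient method and by Wang et al. [6] for Tseng's method. Pakkaranang [7, Theorem 3.5] obtained weak convergence of the double inertial Tseng method under (c1)–(c4), for inertial factors $\alpha\in[0,1)$, $\beta\in[0,1]$ and a relaxation factor satisfying

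$$0<\zeta\le\min\Big\{\frac12,\ \frac{(1-\alpha)^2}{1-\alpha+2\alpha^2+\beta(1+\beta)}\Big\}.\tag{1.2}$$

Other work replaces (c2) by quasimonotonicity [8, 9] or by a weak Minty condition [10, 11]. All these convergence theorems assume that a solution exists.

The unsolvable case is well understood for iterations $u_{k+1}=Tu_k$ with $T$ nonexpansive. Then $u_k/k$ converges, by a theorem of Pazy [12]. If $T$ is averaged and has no fixed point, then $\|u_k\|\to\infty$ and $u_{k+1}-u_k$ converges [13]. Ryu [14] interpreted the limiting directions as fixed points at infinity, and Moursi [15] treated the forward-backward method. Rockafellar [16] showed by truncation that proximal point iterates are bounded exactly when a solution exists. For pseudomonotone problems in finite dimension, Wang, Xiu and Zhang [17] modified the extragradient method so that it detects unsolvability. These results do not cover (1.1), whose iteration map need not be nonexpansive. This suggests a question.

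*What does the unmodified double inertial Tseng method do when only (c2)–(c4) are assumed?*

We answer it under the parameter condition (3.2), which is weaker than (1.2).

1. Either the iterates converge weakly to a solution, or $\Omega=\emptyset$ and each ball contains $O(N/\log N)$ of the first $N$ iterates (Theorem 3.4). This contains the theorem of [7].
2. If $\Omega=\emptyset$ and a compactness condition holds, as it does in finite dimension, then $\|u_k\|\to\infty$. In finite dimension and under a growth condition, all cluster points of $u_k/\|u_k\|$ are solutions at infinity (Theorem 3.5).
3. If $\mathcal P$ is monotone on $\mathcal D$, then $u_k/k$ converges strongly to an explicit vector (Theorem 3.6).
4. Neither additional condition in item 2 can be dropped (Examples 4.1 and 4.2). In particular, unlike an averaged iteration, the self-adaptive Tseng method can return to a ball infinitely often on an unsolvable problem that is monotone on $\mathcal D$.

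To our knowledge, the conclusions for $\Omega=\emptyset$ are new even without inertia. The proofs replace the missing solution by comparison points attached to finite segments of the run, which localizes the truncation idea of [16].

Section 2 collects the tools. Section 3 contains the algorithms and theorems, and Section 4 contains the examples.

## 2 | PRELIMINARIES

Let $B(r)$ be the closed ball of radius $r$ about the origin, and let $t_+=\max\{t,0\}$. For $v\in\mathcal D$ put

$$N_{\mathcal D}(v)=\{g:\langle g,y-v\rangle\le0\ \ \forall y\in\mathcal D\},\qquad\mathcal A(v)=\mathcal P(v)+N_{\mathcal D}(v).$$

The metric projection satisfies $x-P_{\mathcal D}x\in N_{\mathcal D}(P_{\mathcal D}x)$.

We call $y\in\mathcal D$ a *Minty point for* $V\subset\mathcal D$ if $\langle\mathcal P(v),v-y\rangle\ge0$ for all $v\in V$. Under (c2), every solution is a Minty point for $\mathcal D$. The closed convex cone

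$$\mathcal K=\{e\in\mathcal E:\ \mathcal D+e\subset\mathcal D,\ \ \langle\mathcal P(v),e\rangle\le0\ \ \forall v\in\mathcal D\}$$

appears in Crouzeix's existence theory [18]. We call its unit vectors *solutions at infinity*. If $y$ is a Minty point for $V$ and $e\in\mathcal K$, then $y+e$ is also a Minty point for $V$.

The following lemmas are standard. We include short proofs where the precise form matters.

**Lemma 2.1** ([19]). *Let $\emptyset\ne S\subset\mathcal E$. If $\lim_k\|u_k-u\|$ exists for each $u\in S$ and all weak sequential cluster points of $\{u_k\}$ lie in $S$, then $\{u_k\}$ converges weakly to a point of $S$.*

**Lemma 2.2.** *Assume (c2) and (c3). Every nonempty bounded closed convex set $V\subset\mathcal D$ contains a Minty point $y$ for $V$. This point also satisfies $\langle\mathcal P(y),v-y\rangle\ge0$ for all $v\in V$.*

*Proof.* A variational inequality with a continuous operator on a nonempty finite-dimensional compact convex set has a solution [20]. Apply this to the convex hulls of finite subsets of $V$, and use (c2). The weakly compact sets $\{y\in V:\langle\mathcal P(v),v-y\rangle\ge0\}$, $v\in V$, then have the finite intersection property, so they have a common point $y$. For the last assertion, replace $v$ by $y+t(v-y)$, divide by $t$ and let $t\downarrow0$. ∎

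**Lemma 2.3.** *Assume (c2)–(c4). If $v_j\in\mathcal D$, $g_j\in\mathcal A(v_j)$, $v_j\rightharpoonup v$ and $g_j\to0$, then $v\in\Omega$.*

*Proof.* We have $v\in\mathcal D$ and $\liminf_j\langle\mathcal P(v_j),y-v_j\rangle\ge0$ for every $y\in\mathcal D$. Suppose that $\langle\mathcal P(v),y-v\rangle<0$ for some $y\in\mathcal D$. Put $y_t=v+t(y-v)$ for $0<t<1$. By (c4),

$$\langle\mathcal P(v_j),y_t-v_j\rangle=\langle\mathcal P(v_j),y-v_j\rangle+(1-t)\langle\mathcal P(v_j),v-y\rangle>0$$

for large $j$. By (c2), $\langle\mathcal P(y_t),y_t-v_j\rangle\ge0$, and so $\langle\mathcal P(y_t),y-v\rangle\ge0$. Letting $t\downarrow0$ gives a contradiction. ∎

**Lemma 2.4.** *Let $r_j\to\infty$ and $M_j\to\infty$, and let $y_j$ be a Minty point for $\mathcal D\cap B(r_j)$. If $y_j/M_j\to e$, then $e\in\mathcal K$.*

*Proof.* Let $v\in\mathcal D$. The points $(1-1/M_j)v+y_j/M_j$ eventually lie in $\mathcal D$ and converge to $v+e$. Dividing $\langle\mathcal P(v),v-y_j\rangle\ge0$ by $M_j$ gives $\langle\mathcal P(v),e\rangle\le0$ in the limit. ∎

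**Lemma 2.5** ([21, Theorem 3], [22, Chapter 21]). *If $\mathcal P$ is continuous and monotone on $\mathcal D$, then $\mathcal A$ is maximally monotone and the closure of its range is convex.*

## 3 | MAIN RESULTS

We use the algorithms of [7] with a wider parameter range. The stopping test is omitted, so every run is infinite.

---

**Algorithm 1** (fixed step-size)

**Input:** $u_{-1},u_0\in\mathcal E$, $\alpha,\beta\ge0$, $\zeta\in(0,1]$, $\mu\in(0,1)$ and $\gamma_k\equiv\mu/L$.

For $k=0,1,\dots$ compute

$$\begin{aligned}
s_k&=u_k+\alpha(u_k-u_{k-1}),& w_k&=u_k+\beta(u_k-u_{k-1}),\\
v_k&=P_{\mathcal D}(w_k-\gamma_k\mathcal P(w_k)),& q_k&=v_k+\gamma_k[\mathcal P(w_k)-\mathcal P(v_k)],\\
u_{k+1}&=(1-\zeta)s_k+\zeta q_k.
\end{aligned}$$

---

**Algorithm 2** (self-adaptive step-size)

Choose $\gamma_0>0$ and $p_k\ge0$ with $\sum_kp_k<\infty$. Perform the same steps with

$$\gamma_{k+1}=\min\Big\{\gamma_k+p_k,\ \frac{\mu\|w_k-v_k\|}{\|\mathcal P(w_k)-\mathcal P(v_k)\|}\Big\},\tag{3.1}$$

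where a quotient with zero denominator is read as $+\infty$.

---

Our parameter condition is

$$a:=(1-\zeta)\alpha+\zeta\beta<1,\qquad(1+\mu)\,\zeta\,[1+a-2\beta(1-a)]<2(1-a)^2.\tag{3.2}$$

**Note 1.** Expansion gives

$$(1-a)^2-\zeta[1+a-2\beta(1-a)]=(1-\alpha)^2-\zeta(1-\alpha+2\alpha^2)+\zeta^2[\alpha(1+\alpha)-\beta(1+\beta)].$$

For the parameters allowed in [7], we have $a<1$, and (1.2) makes the right side nonnegative. So (3.2) holds for them with every $\mu\in(0,1)$. For $\alpha=\beta$, (3.2) is the condition of [4].

**Lemma 3.1.** *Assume (c3). In both algorithms $\gamma_k$ converges to some $\gamma>0$, and $\gamma_{k+1}\|\mathcal P(w_k)-\mathcal P(v_k)\|\le\mu\|w_k-v_k\|$.*

*Proof.* The inequality is immediate. Under (3.1), induction gives $\gamma_k\ge\min\{\gamma_0,\mu/L\}$, and $\gamma_k-\sum_{l<k}p_l$ is nonincreasing. ∎

Set

$$d_k=u_k-u_{k-1},\quad G_k=w_k-q_k,\quad x_k=u_k+\frac a{1-a}d_k,\quad h=\frac\zeta{1-a},$$

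$$\delta_k=(\|d_k\|^2+\|d_{k+1}\|^2)^{1/2},\qquad S_n=\sum_{k=0}^{n-1}\delta_k^2.$$

The iteration gives

$$d_{k+1}=ad_k-\zeta G_k,\qquad x_{k+1}=x_k-hG_k,\qquad u_k=au_{k-1}+(1-a)x_k.\tag{3.3}$$

Moreover, $G_k-\gamma_k\mathcal P(v_k)=w_k-\gamma_k\mathcal P(w_k)-v_k\in N_{\mathcal D}(v_k)$. Hence

$$G_k/\gamma_k\in\mathcal A(v_k),\qquad\langle G_k,v_k-y\rangle\ge\gamma_k\langle\mathcal P(v_k),v_k-y\rangle\quad(y\in\mathcal D).\tag{3.4}$$

The letter $C$ denotes positive constants that may change from line to line. They may depend on the run, but not on the iteration indices or on the comparison point $y$. The next lemma is an energy estimate of the type introduced by Alvarez and Attouch [23], written for an arbitrary $y\in\mathcal D$.

**Lemma 3.2.** *Assume (c3) and (3.2). There are $\kappa,c>0$ such that, with $\Psi_k(y)=\|x_k-y\|^2+\kappa\|d_k\|^2$, the following hold for all sufficiently large $k$.*

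*(i) Any two of the points $u_k,u_{k+1},w_k,v_k,q_k,x_k,x_{k+1}$ are at distance at most $C\delta_k$.*

*(ii) For every $y\in\mathcal D$,*

$$\Psi_{k+1}(y)+c\delta_k^2+2h\gamma_k\langle\mathcal P(v_k),v_k-y\rangle\le\Psi_k(y).\tag{3.5}$$

*Proof.* Choose $\nu\in(\mu,1)$ so that (3.2) still holds with $\nu$ in place of $\mu$, and put $\theta=2/(1+\nu)>1$. By Lemma 3.1, for large $k$,

$$\|G_k-(w_k-v_k)\|\le\nu\|w_k-v_k\|.$$

Thus $(1-\nu)\|w_k-v_k\|\le\|G_k\|\le(1+\nu)\|w_k-v_k\|$, and (i) follows from (3.3). Squaring the displayed inequality gives

$$2\langle G_k,w_k-v_k\rangle\ge\|G_k\|^2+(1-\nu^2)\|w_k-v_k\|^2\ge\theta\|G_k\|^2.$$

Since $w_k=x_k+bd_k$ with $b=\beta-a/(1-a)$, we obtain

$$\|x_{k+1}-y\|^2-\|x_k-y\|^2+2h\langle G_k,v_k-y\rangle\le h\big[(h-\theta)\|G_k\|^2+2b\langle G_k,d_k\rangle\big].\tag{3.6}$$

Write $D_k=\|d_k\|^2$ and $E_k=\|d_{k+1}-d_k\|^2$. By (3.3),

$$\zeta^2\|G_k\|^2=(1-a)D_{k+1}-a(1-a)D_k+aE_k,\qquad2\zeta\langle G_k,d_k\rangle=(2a-1)D_k-D_{k+1}+E_k.$$

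So the right side of (3.6) equals $-h\zeta^{-2}[\lambda_0D_k+\lambda_1E_k+\lambda_2(D_{k+1}-D_k)]$, where

$$\lambda_0=\theta(1-a)^2-\zeta[1+a-2\beta(1-a)],\quad\lambda_1=\theta a-\zeta\beta,\quad\lambda_2=\theta(1-a)+\zeta\beta-h.$$

We have $\lambda_0>0$ by the choice of $\nu$, and $\lambda_1\ge0$ because $a\ge\zeta\beta$. The identity $(1-a^2)\lambda_2=\lambda_0+(1-a)^2\lambda_1$ shows that $\lambda_2>0$. With $\lambda=\frac12\min\{\lambda_0,\lambda_2\}$,

$$\lambda_0D_k+\lambda_1E_k+\lambda_2(D_{k+1}-D_k)\ge\lambda\delta_k^2+(\lambda_2-\lambda)(D_{k+1}-D_k).$$

Now (3.4) gives (3.5) with $c=h\lambda/\zeta^2$ and $\kappa=h(\lambda_2-\lambda)/\zeta^2$. ∎

Deleting finitely many iterations does not affect the theorems below. We therefore assume from now on that the conclusions of Lemma 3.2 hold for all $k\ge0$.

**Lemma 3.3.** *Assume (c3) and (3.2). Let $m<n$, and let $y$ be a Minty point for $\{v_m,\dots,v_{n-1}\}$. Then*

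$$c\sum_{k=m}^{n-1}\delta_k^2\le\Psi_m(y)-\Psi_n(y).\tag{3.7}$$

*If $m=0$, then also*

$$\|u_n\|^2+(1-a)cS_n\le2\langle u_n,y\rangle+C(1+\|y\|).\tag{3.8}$$

*Proof.* Summing (3.5) gives (3.7). Let $m=0$ and $Q=\max\{\|u_0-y\|^2,\Psi_0(y)\}$. By (3.3), convexity and (3.7),

$$\|u_k-y\|^2\le a\|u_{k-1}-y\|^2+(1-a)(Q-cS_k)\qquad(1\le k\le n).$$

Induction gives $\|u_k-y\|^2\le Q$, and then $\|u_n-y\|^2\le Q-(1-a)cS_n$. Since $Q\le\|y\|^2+C(1+\|y\|)$, expanding the square gives (3.8). ∎

The term $\|y\|^2$ cancels in both estimates. This is why they remain useful when $y$ is far away.

**Theorem 3.4.** *Assume (c2)–(c4) and (3.2), and let $\{u_k\}$ be generated by Algorithm 1 or 2. Exactly one of the following holds.*

*(A) $\Omega\ne\emptyset$, $\sum_k\|w_k-v_k\|^2<\infty$, and $\{u_k\}$ converges weakly to a point of $\Omega$.*

*(B) $\Omega=\emptyset$, and for each $R>0$ there is a constant $C_R$ such that*

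$$\#\{0\le k\le N:\|u_k\|\le R\}\le C_R\frac N{\log N}\qquad(N\ge2).\tag{3.9}$$

*In particular, if some bounded set contains $u_k$ for a set of indices of positive upper density, then the whole sequence converges weakly to a solution.*

*Proof.* **Case I: $\Omega\ne\emptyset$.** For $u^*\in\Omega$, (3.7) shows that $\Psi_k(u^*)$ converges and $\sum_k\delta_k^2<\infty$. By Lemma 3.2(i), $\sum_k\|w_k-v_k\|^2<\infty$, the sequence $\|u_k-u^*\|$ converges, $u_k-v_k\to0$ and $G_k\to0$. By (3.4) and Lemma 2.3, all weak cluster points of $\{u_k\}$ lie in $\Omega$. Lemma 2.1 gives (A).

**Case II: $\Omega=\emptyset$.** Fix $R$ and put $I=\{k\ge0:\|u_k\|\le R\}$. We may assume that $I$ is infinite. Constants may now depend on $R$.

*Step 1: the steps at the visits are bounded below.* We claim that $\varepsilon:=\inf_{k\in I}\delta_k>0$. Otherwise $\delta_k\to0$ along some sequence of indices in $I$, with repetitions allowed. Along it, $v_k$ is bounded and $G_k/\gamma_k\to0$. Lemma 2.3 then produces a solution, which is impossible.

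*Step 2: the path up to a visit has at most linear length.* Let $N$ be large and let $n\ge1$ be the largest element of $I\cap[0,N]$. Apply Lemma 2.2 to $\operatorname{conv}\{v_0,\dots,v_{n-1}\}$. The resulting point $y$ satisfies

$$\|y\|\le C+C\sum_{k<n}\delta_k\le C+C\sqrt{NS_n}.$$

Since $\|u_n\|\le R$, (3.8) gives $S_n\le C+C\sqrt{NS_n}$. Consequently

$$S_n\le CN,\qquad\sum_{k<n}\delta_k\le CN.\tag{3.10}$$

*Step 3: many visits force a long excursion.* For an integer $i\ge0$, put $\Lambda=2^i\varepsilon$ and

$$I_i=\{k\in I:\ k<n,\ \Lambda\le\delta_k<2\Lambda\}.$$

Suppose $I_i=\{k_0<\dots<k_J\}$ with $J\ge1$, and define

$$\ell_j=\sum_{k=k_{j-1}}^{k_j-1}\delta_k\ \ge\Lambda\qquad(1\le j\le J).$$

Take $t$ consecutive numbers $\ell_{j+1},\dots,\ell_{j+t}$, and let $\ell$ be the largest. Put $m=k_j$ and $m'=k_{j+t}$. Let $y$ be given by Lemma 2.2 for $\operatorname{conv}\{v_m,\dots,v_{m'-1}\}$.

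Each index $k\in[m,m')$ lies between two consecutive elements of $I_i$, and at the earlier one the iterate belongs to $B(R)$. Hence $\|v_k\|\le R+C\ell\le C\ell$, and so $\|y\|\le C\ell$. Also $\|x_m\|$, $\|x_{m'}\|$ and $\|d_m\|$ are at most $C\Lambda$, because $R\le(R/\varepsilon)\Lambda$. By (3.7),

$$ct\Lambda^2\le\|x_m\|^2+\kappa\|d_m\|^2+2\langle x_{m'}-x_m,y\rangle\le C\Lambda\ell.$$

Thus $\ell\ge c_*t\Lambda$, where $c_*>0$ does not depend on $i,j,t,N$.

*Step 4: counting.* By Step 3, for each $1\le t\le J$ at least $\lfloor J/t\rfloor$ of the numbers $\ell_j$ are at least $c_*t\Lambda$. With (3.10), this gives

$$CN\ge\sum_{j=1}^J\ell_j\ge c_*\Lambda\sum_{t=1}^J\lfloor J/t\rfloor\ge\tfrac12c_*2^i\varepsilon J\log(J+1).$$

Treating $J\le\sqrt N$ and $J>\sqrt N$ separately, we get

$$\#I_i\le1+\sqrt N+C2^{-i}N/\log N.$$

This bound is trivial when $\#I_i\le1$. By (3.10), $I_i$ is empty unless $4^i\varepsilon^2\le CN$, which leaves $O(\log N)$ values of $i$. By Step 1, the sets $I_i$ cover $I\cap[0,n)$. Summing over $i$ proves (3.9). ∎

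For a finer description of case (B) we use two further conditions.

- **(c5)** There is $y_0\in\mathcal D$ with the following property. If $y_j\in\mathcal D$, $\|y_j\|\to\infty$ and $\langle\mathcal P(y_j),y_j-y_0\rangle\le0$, then $\{y_j/\|y_j\|\}$ has a norm convergent subsequence.
- **(c6)** $\displaystyle\liminf_{v\in\mathcal D,\ \|v\|\to\infty}\langle\mathcal P(v),v\rangle/\|v\|^2\ge0$.

Condition (c5) is automatic in finite dimension. It also holds for semicoercive problems, where $\langle\mathcal P(y),y-y_0\rangle\ge c_0\operatorname{dist}(y,Y)^2-C(1+\|y\|)$ on $\mathcal D$ for some $c_0>0$ and some finite-dimensional subspace $Y$. Under (c3), condition (c6) holds if $\mathcal P$ is monotone on $\mathcal D$ or has sublinear growth there.

**Theorem 3.5.** *In the setting of Theorem 3.4, suppose that $\Omega=\emptyset$.*

*(i) If (c5) holds, there is a unit vector $e\in\mathcal K$ with $\langle u_k,e\rangle\to+\infty$. In particular $\|u_k\|\to\infty$. Moreover,*

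$$\sum_{k<n}\|w_k-v_k\|^2=O(\|u_n\|^2).$$

*(ii) If $\dim\mathcal E<\infty$ and (c6) holds, every cluster point of $u_k/\|u_k\|$ belongs to $\mathcal K$.*

*Proof.* **(i)** Put $M_n=\max_{k<n}\|v_k\|$. If $\{M_n\}$ were bounded, Lemma 2.2 and (3.8) would bound $\{u_n\}$, contrary to (3.9). So $M_n\to\infty$.

For large $r$, let $y(r)$ be given by Lemma 2.2 for $\mathcal D\cap B(r)$. It solves the variational inequality on that set. If $\|y(r)\|<r$, convexity would make it a solution on $\mathcal D$. Hence $\|y(r)\|=r$. Also $\langle\mathcal P(y(r)),y(r)-y_0\rangle\le0$. Taking $y=y(M_n)$ in (3.8) gives, for large $n$,

$$\|u_n\|\le CM_n,\qquad S_n\le CM_n^2.\tag{3.11}$$

Choose $m=m(n)\le n$ with $\|v_{m-1}\|=M_n$, so that $M_m=M_n$. By Lemma 3.2(i), $M_n^2\le C(\|u_m\|^2+S_m)$. Thus (3.8) at the index $m$ gives a constant $c'>0$ such that

$$\langle u_{m(n)},y(M_n)/M_n\rangle\ge2c'M_n\quad\text{for large }n.\tag{3.12}$$

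Let $e\in\mathcal K$ be a unit vector. Taking $y=v_k+e$ in (3.4) gives

$$\langle G_k,e\rangle\le0.\tag{3.13}$$

By (3.3), $\langle d_{k+1},e\rangle\ge a\langle d_k,e\rangle$, so $\langle d_k,e\rangle\ge-a^k\|d_0\|$ for $k\ge1$. Therefore

$$\langle u_k,e\rangle\ge\langle u_m,e\rangle-\|d_0\|/(1-a)\qquad(k\ge m).\tag{3.14}$$

Take any sequence $n_j\to\infty$. By (c5) and Lemma 2.4, along a subsequence $y(M_{n_j})/M_{n_j}$ converges to a unit vector $e\in\mathcal K$. By (3.11), (3.12) and (3.14), for large $j$ in this subsequence,

$$\langle u_k,e\rangle\ge c'M_{n_j}\quad\text{for all }k\ge n_j.$$

Hence $\langle u_k,e\rangle\to\infty$. Since $\{n_j\}$ was arbitrary, we also have

$$\liminf_n\|u_n\|/M_n\ge c'.\tag{3.15}$$

Together with (3.11) and Lemma 3.2(i), this completes the proof of (i).

**(ii)** Put

$$\Phi_k=\min_{e\in\mathcal K}\Psi_k(e)=\operatorname{dist}(x_k,\mathcal K)^2+\kappa\|d_k\|^2.$$

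We have $\operatorname{dist}(u_n,\mathcal K)\le C\sqrt{\Phi_n}$. By (3.15), it suffices to prove that $\Phi_n=o(M_n^2)$.

Write $M=M_n$. The $o(\cdot)$ terms below refer to $n\to\infty$ and are uniform over indices up to $n$. By (3.11), $\|x_k\|\le CM$ for $k\le n$. So moving a point of norm $O(M)$ by $o(M)$ changes the value of $\Psi_k$ by $o(M^2)$.

*Single steps.* Fix $y_0\in\mathcal D$. By (c3) and (c6), $\langle\mathcal P(v_k),v_k-y_0\rangle\ge-o(M^2)$ for $k<n$. Applying (3.5) with $y=y_0+P_{\mathcal K}x_k$ gives

$$\Phi_{k+1}\le\Phi_k+o(M^2).\tag{3.16}$$

*Segments.* Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\mathcal K$. Suppose that $m<l\le n$ and $\|\Pi(v_k-x_m)\|\le\varrho\le CM$ for $m\le k<l$. We claim that

$$\Phi_l\le\Phi_m+\varrho^2+o(M^2).\tag{3.17}$$

Define

$$\eta=M^{-1/2}+M^{-1}\sup\{\operatorname{dist}(y,\mathcal K):\ \|y\|\le M,\ y\text{ a Minty point for }\mathcal D\cap B(\sqrt M)\}.$$

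Lemma 2.4 and compactness show that $\eta\to0$. Apply Lemma 2.2 to the convex hull of $\mathcal D\cap B(\sqrt M)$ and $v_m,\dots,v_{l-1}$. This gives a Minty point

$$y=(1-t)\bar y+t\bar v,\qquad\|\bar y\|\le\sqrt M,\quad\bar v\in\operatorname{conv}\{v_m,\dots,v_{l-1}\},\quad t\in[0,1].$$

By (3.7), $\Psi_l(y+e)\le\Psi_m(y+e)$ for every $e\in\mathcal K$.

If $t\le\sqrt\eta$, then $\|y\|=o(M)$, and the choice $e=P_{\mathcal K}x_m$ gives (3.17).

If $t>\sqrt\eta$, put $z=t^{-1}P_{\mathcal K}y\in\mathcal K$ and $e=(1-t)z$. Then

$$\|y+e-z\|\le\eta M,\qquad\|z-\bar v\|\le\frac{\operatorname{dist}(y,\mathcal K)+\sqrt M}{t}\le\sqrt\eta\,M.$$

Thus $\Phi_l\le\Psi_l(z)\le\Psi_m(z)+o(M^2)$. Finally,

$$\|x_m-z\|^2=\|x_m-\Pi x_m\|^2+\|\Pi x_m-z\|^2\le\operatorname{dist}(x_m,\mathcal K)^2+(\varrho+\sqrt\eta\,M)^2,$$

which proves (3.17).

*Partition.* Choose a basis of $\operatorname{span}\mathcal K$ consisting of unit vectors of $\mathcal K$. By (3.3) and (3.13), the inner product of $x_k$ with each basis vector is nondecreasing in $k$. Hence, for a constant $C_0$,

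$$\sum_{k<n}\|\Pi(x_{k+1}-x_k)\|\le C_0M.\tag{3.18}$$

Let $\delta_{(1)}\ge\delta_{(2)}\ge\cdots$ be the decreasing rearrangement of $\delta_0,\dots,\delta_{n-1}$, continued by zeros. Fix an integer $J\ge2$. By (3.11) and $\sum_{j=J}^{J^2}1/j\ge\log J$, some $j\in[J,J^2]$ satisfies $j\delta_{(j)}^2\le CM^2/\log J$.

Mark every $k<n$ with $\delta_k>\delta_{(j)}$. Also mark every $k$ at which the partial sum in (3.18) first reaches or passes a positive multiple of $C_0M/j$. Fewer than $2j$ indices are marked. The unmarked indices form at most $2j$ segments, and (3.17) applies to each with $\varrho=C_0M/j+C\delta_{(j)}$. Using (3.16) at the marked indices, we obtain

$$\Phi_n\le\Phi_0+2j\varrho^2+4J^2\,o(M^2)\le CM^2/\log J+o(M^2).$$

The constant $C$ does not depend on $J$. Let $n\to\infty$ and then $J\to\infty$. ∎

The last theorem carries Pazy's conclusion [12] over to our algorithms. Its final step is his minimum-norm argument.

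**Theorem 3.6.** *Assume (c3) and (3.2), and let $\mathcal P$ be monotone on $\mathcal D$. Let $g^*$ be the element of least norm in $\overline{\operatorname{ran}\mathcal A}$. Then, for both algorithms,*

$$\frac{u_k}k\longrightarrow-\frac{\zeta\gamma}{1-a}\,g^*\quad\text{strongly},\qquad\text{where }\gamma=\lim_k\gamma_k.$$

*Proof.* The vector $g^*$ is well defined by Lemma 2.5. Let $y\in\mathcal D$ and $g\in\mathcal A(y)$. Monotonicity and Lemma 3.2(i) give

$$\langle\mathcal P(v_k),v_k-y\rangle\ge\langle g,v_k-y\rangle\ge-\|g\|\big(\sqrt{\Psi_k(y)}+C\delta_k\big).$$

Insert this in (3.5) and absorb the term linear in $\delta_k$. For a constant $C'$ depending on $g$,

$$\Psi_{k+1}(y)\le\Psi_k(y)+2h\gamma_k\|g\|\sqrt{\Psi_k(y)}+C'.$$

For $T>0$, the numbers $\psi_k=\max\{T,\sqrt{\Psi_k(y)}\}$ therefore satisfy $\psi_{k+1}\le\psi_k+h\gamma_k\|g\|+C'/(2T)$. Since $T$ and $g$ are arbitrary, $\limsup_k\|x_k\|/k\le h\gamma\|g^*\|$.

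By (3.3), (3.4) and Lemma 2.5,

$$\bar g_n:=\frac{x_0-x_n}{h\sum_{k<n}\gamma_k}\in\overline{\operatorname{ran}\mathcal A}.$$

Hence $\|\bar g_n-g^*\|^2\le\|\bar g_n\|^2-\|g^*\|^2\to0$, so $x_n/n\to\xi:=-h\gamma g^*$. Finally,

$$u_n-n\xi=a\big(u_{n-1}-(n-1)\xi\big)+(1-a)(x_n-n\xi)-a\xi.$$

Since $a<1$, this gives $u_n-n\xi=o(n)$. ∎

## 4 | ILLUSTRATIONS

Both examples are analyzed exactly. They use $\alpha=\beta=0$ and $\zeta=1$, for which (3.2) holds with every $\mu\in(0,1)$.

**Example 4.1** (condition (c6) cannot be dropped). Let $\mathcal E=\mathbb R^2$, $\mathcal D=[0,\infty)\times\{0\}$ and $\mathcal P(x_1,x_2)=(-1-x_1,x_1)$. Conditions (c2)–(c5) hold with $L=\sqrt2$. We have $\Omega=\emptyset$ and $\mathcal K=\mathcal D$. With $\gamma_k\equiv1/2$ and $u_0=0$, induction gives

$$u_k=\big((7/4)^k-1,\ -\tfrac17(7/4)^k\big)\qquad(k\ge1).$$

Thus $u_k/\|u_k\|\to(7,-1)/\sqrt{50}\notin\mathcal K$.

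**Example 4.2** (condition (c5) cannot be dropped). *There are a separable Hilbert space $\mathcal E$, a closed subspace $\mathcal D$, an operator $\mathcal P$, a point $u_0$ and a number $\mu_1<1$ with the following properties. The operator is monotone on $\mathcal D$ and satisfies (c3) and (c4), and $\Omega=\emptyset$. For every $\mu\in[\mu_1,1)$, Algorithm 2 with $\gamma_0=1$ and $p_k\equiv0$ satisfies*

$$\#\{k\le N:\|u_k\|\le8\}\ge(N/4)^{1/6}\quad\text{for infinitely many }N.$$

*Moreover, $\{u_{k+1}-u_k\}$ is unbounded.*

The construction starts from ever slower rotations about ever more distant centers, as in Edelstein's isometry [24]. Tseng's method damps these rotations. We restore them by transferring energy from low to high frequencies, an idea suggested by counterexamples to backward uniqueness for parabolic equations [25]. Complex Hilbert spaces are regarded as real ones.

*Step 1: the transfer.* For an integer $T\ge2$, define functions of $x\in(0,1)$ by

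$$\varphi_s(x)=sxe^{-sx^2},\qquad\psi_s=\min\{1,2-s/T\}\,\varphi_s,\qquad\eta_s^T(x)=e^{isx}\psi_s(x)\qquad(0\le s\le2T).$$

Then $\eta_0^T=\eta_{2T}^T=0$. For integers $1\le s\le2T$ put

$$\hat y_s=\frac{\eta_s^T-\eta_{s-1}^T}{ix},\qquad\hat r_s=\eta_s^T-\hat y_s,\qquad\hat e_s=\eta_{s-1}^T-\hat y_s.$$

There are absolute constants $C_1>0$ and $c_1\in(0,1)$ such that, in $L^2(0,1)$,

$$\|\hat r_s\|+\|\hat e_s\|\le C_1s^{-1/4}\qquad(1\le s\le2T),\tag{4.1}$$

$$\|\hat r_s\|^2-\|\hat e_s\|^2\ge c_1^2s^{-1/2},\qquad\|\eta_s^T\|\ge c_1\qquad(1\le s\le T).\tag{4.2}$$

To prove (4.1), use $|e^{-ix}-1|\le x$ and $|e^{-ix}-1+ix|\le x^2/2$ to get

$$|\hat r_s|+|\hat e_s|\le3|\psi_s-\psi_{s-1}|/x+2x|\psi_s|.$$

The substitution $t=x\sqrt s$ gives

$$\|\partial_s\varphi_s/x\|+\|x\varphi_s\|\le C(1+s)^{-1/4},\qquad\|\varphi_s/x\|\le Cs^{3/4}.$$

The cutoff factor changes by at most $1/T\le2/s$ between $s-1$ and $s$, so (4.1) follows.

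To prove (4.2), note that $\eta_s^T-\eta_{s-1}^T=ix\hat y_s$ is orthogonal to $\hat y_s$. So for $s\le T$,

$$\|\hat r_s\|^2-\|\hat e_s\|^2=\|\varphi_s\|^2-\|\varphi_{s-1}\|^2,\qquad\|\varphi_s\|^2=\sqrt s\int_0^{\sqrt s}t^2e^{-2t^2}\,dt.$$

This gives (4.2) with $c_1^2=\frac12\int_0^1t^2e^{-2t^2}dt$.

*Step 2: an affine monotone map.* Put $N_0=2$. For integers $n_j$, $j\ge1$, set

$$b_j=\frac1{n_j},\quad T_j=n_j^5,\quad\omega_j=\frac\pi{2T_j},\quad N_j=4n_j^6,\quad A_j=n_j^{1/8},\quad B_j=5\sum_{l<j}\frac{b_l}{\omega_l^2}.$$

Choose the $n_j$ successively so large that

$$n_j\ge2^jN_{j-1},\qquad c_1A_j\ge\max\{1,2B_j\},\qquad C_1A_jT_j^{-1/4}\le b_j/8.\tag{4.3}$$

On $H=\ell^2(\mathbb C)\oplus L^2((0,1);\mathbb C)$ define

$$\mathcal M(\xi,\eta)=\big((i\omega_l\xi_l-b_l)_{l\ge1},\ ix\eta\big).$$

Its linear part $\mathcal J$ is skew and has norm at most $1$, so $\mathcal M$ is monotone. It has no zero, because $b_l/\omega_l\to\infty$.

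*Step 3: a trajectory.* We construct $z_k,y_k\in H$ with $z_0=0$ and $z_{k+1}=z_k-\mathcal M(y_k)$. Write

$$r_k=z_k-y_k,\qquad e_k=z_{k+1}-y_k.$$

Call $k$ *active* if $k=4mT_j-s$ for some $j\ge1$, $1\le m\le n_j$ and $1\le s\le2T_j$. These windows are disjoint, and the times $4mT_j$ are inactive.

At an active time, take the $L^2$ component of $y_k$ to be $A_j\hat y_s$, with $T=T_j$. At other times take it to be zero. The $L^2$ component of $z_k$ is then $A_j\eta_s^{T_j}$ at active times and zero otherwise.

Let $\xi_{l,k}$ be the $l$th coordinate of the $\ell^2$ component of $z_k$, and put $g_{l,k}=i\omega_l\xi_{l,k}-b_l$. The $l$th coordinate of $y_k$ is chosen in one of two ways.

- *Reset step.* If $k=4mT_j-1$ with $1\le m\le n_j$ and $l<j$, take $(\xi_{l,k}+b_l)/(i\omega_l)$. Then $\xi_{l,k+1}=0$.
- *Free step.* In all other cases take $\xi_{l,k}-g_{l,k}$. The $l$th coordinates of $r_k$ and $e_k$ are then $g_{l,k}$ and $i\omega_lg_{l,k}$. Also $g_{l,k+1}=\rho_lg_{l,k}$, where $\rho_l=1-i\omega_l-\omega_l^2$.

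Since $|\rho_l|\le1$, we always have $|g_{l,k}|\le b_l$, and so $|\xi_{l,k}|\le2b_l/\omega_l$. At a reset step, the reset coordinates therefore contribute at most $B_j$ to each of $\|r_k\|$ and $\|e_k\|$. The free coordinates form a part $r_k^{\rm f}$ of $r_k$ with $\|r_k^{\rm f}\|\le1$, and they contribute at most $\frac12\|r_k^{\rm f}\|$ to $\|e_k\|$.

Coordinate $l$ is free for $k\le N_l$. For these $k$,

$$\xi_{l,k}=\frac{b_l(1-\rho_l^k)}{i\omega_l},\qquad|\rho_l^k-e^{-ik\omega_l}|\le k\omega_l^2\le2\pi n_l\omega_l\le\tfrac12.$$

Consequently, for $k\le N_l$,

$$\Big|\xi_{l,k}-\frac{b_l(1-e^{-ik\omega_l})}{i\omega_l}\Big|\le2\pi,\qquad|\xi_{l,k}|\le2kb_l,\qquad\|r_k^{\rm f}\|\ge|g_{l,k}|\ge b_l/2.\tag{4.4}$$

*Step 4: four properties of the trajectory.*

**(a)** *We have $\|z_k\|\le7$ at the times $k=4mT_j$, $1\le m\le n_j$.*

At such a time, the $L^2$ component and the coordinates $l<j$ vanish. By (4.3) and (4.4), $|\xi_{j,k}|\le2\pi$ and $|\xi_{l,k}|\le2^{1-l}$ for $l>j$.

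**(b)** *For inactive $k$, $r_k=\mathcal M(z_k)$. Along active indices, $\|z_k\|\to\infty$ and $\|r_k\|\le C\|z_k\|$.*

The first assertion holds by construction. Let $k=4mT_j-s$ be active. Then $\|r_k\|\le1+B_j+C_1A_j\le CA_j$. If $s\le T_j$, (4.2) gives $\|z_k\|\ge c_1A_j$. If $s>T_j$, then $s\omega_j\in(\pi/2,\pi]$, and (4.4) gives $\|z_k\|\ge b_j/\omega_j-2\pi\ge A_j$.

**(c)** *We have $r_k\ne0$ and $\|e_k\|\le\mu_0\|r_k\|$ for a constant $\mu_0<1$.*

By (4.4), $r_k\ne0$. For inactive $k$, $\|e_k\|\le\frac12\|r_k\|$. For active $k$ with $s>T_j$, (4.1), (4.3) and (4.4) give

$$\|e_k\|\le\tfrac12\|r_k^{\rm f}\|+b_j/8\le\tfrac34\|r_k\|.$$

Now let $s\le T_j$, and recall that resets occur only for $s=1$. By (4.1)–(4.3),

$$\|r_k\|^2-\|e_k\|^2\ge\tfrac34\big(\|r_k^{\rm f}\|^2+c_1^2A_j^2s^{-1/2}\big),\qquad\|r_k\|^2\le\|r_k^{\rm f}\|^2+(C_1^2+c_1^2)A_j^2s^{-1/2}.$$

These two bounds prove the assertion in the remaining case.

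**(d)** *We have $\|r_{k+1}\|\le C_2\|r_k\|$ for a constant $C_2$.*

If a reset occurs at $k$, then $\|r_{k+1}\|\le1\le c_1A_j\le\|r_k\|$. Otherwise $\|r_{k+1}^{\rm f}\|\le\|r_k\|$. The rest of $r_{k+1}$ vanishes unless $k+1=4mT_j-s$ is active. If $s\ge T_j$, that part has norm at most $b_j/8\le\|r_k\|$. If $s<T_j$, it has norm at most $(C_1+c_1)A_js^{-1/4}$, while $\|r_k\|\ge c_1A_j(s+1)^{-1/4}$ by (4.2).

*Step 5: the operator.* Let $\mathcal E=H\oplus\ell^2(\mathbb R)$ and $\mathcal D=H\oplus\{0\}$. Let $f_0,f_1,\dots$ be the standard basis of the last summand. Put $\tau_k=\epsilon\|r_k\|$. By (b) and (c), we can choose $\epsilon\in(0,1]$ so that

$$\mu_1:=(\mu_0^2+C_2^2\epsilon^2)^{1/2}<1,\qquad\tau_k\le\tfrac12\|z_k\|\ \text{ for active }k.$$

By (d), $Wf_k=(\tau_{k+1}/\tau_k)f_{k+1}$ defines a bounded weighted shift. For $(z,t)\in\mathcal E$, with $k$ and $l$ ranging over active indices, define

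$$\theta_k(z,t)=\Big(\min\Big\{t_k,\ \frac{\langle z,z_k\rangle}{\|z_k\|}-\frac{\|z_k\|}2\Big\}\Big)_+,\qquad\sigma_k=\Big(\theta_k-\sup_{l\ne k}\theta_l\Big)_+,$$

$$\mathcal P(z,t)=\Big(\mathcal M(z)+\sum_k\sigma_k(z,t)\frac{r_k-\mathcal M(z_k)}{\tau_k},\ \ Wt\Big).$$

Since $r_k-\mathcal M(z_k)=e_k-\mathcal Jr_k$, the coefficient vectors in the sum have norm at most $2/\epsilon$. Each $\sigma_k$ is $2$-Lipschitz, and at most one is nonzero at any point. Hence (c3) holds.

Each $\theta_k$ is weakly continuous, and by (b) all but finitely many vanish on any given bounded set. Weakly convergent sequences are bounded, so (c4) holds. On $\mathcal D$ we have $\mathcal P(z,0)=(\mathcal M(z),0)$. Thus $\mathcal P$ is monotone on $\mathcal D$ and $\Omega=\emptyset$.

Put $u_k=(z_k,\tau_kf_k)$. At this point $\theta_l=0$ for $l\ne k$, and $\theta_k=\tau_k$ if $k$ is active. Therefore, for every $k$,

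$$\mathcal P(u_k)=(r_k,\tau_{k+1}f_{k+1}).$$

An iteration from $u_k$ with $\gamma_k=1$ gives $v_k=(y_k,0)$ and $q_k=u_{k+1}$. Furthermore,

$$\|\mathcal P(u_k)-\mathcal P(v_k)\|^2=\|e_k\|^2+\tau_{k+1}^2\le\mu_1^2\|u_k-v_k\|^2.$$

So (3.1) keeps $\gamma_{k+1}=1$ whenever $\mu\ge\mu_1$, and $\{u_k\}$ is the run of Algorithm 2 from $u_0$.

By (a), $\|u_k\|\le8$ at the times $k=4mT_j$, $1\le m\le n_j$. These are $n_j=(N_j/4)^{1/6}$ times in $[0,N_j]$. One step before each of them the norm is at least $c_1A_j$, so the differences $u_{k+1}-u_k$ are unbounded. ∎

## 5 | CONCLUSION

Under (c2)–(c4) and (3.2), the double inertial Tseng method needs no solvability hypothesis. It converges weakly to a solution when one exists, and otherwise it spends a vanishing fraction of its time in each ball. Under (c5), and hence in finite dimension, an unsolvable problem forces the norms to tend to infinity. Example 4.2 shows that this can fail under (c2)–(c4) alone, and that Theorem 3.6 cannot be strengthened to convergence of $u_{k+1}-u_k$.

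Two questions remain open. The exact worst-case number of visits to a ball lies between the orders $N^{1/6}$ and $N/\log N$. Also, Example 4.2 uses the self-adaptive rule with $\mu$ close to one, and we do not know whether infinitely many returns are possible with a fixed step-size below $1/L$.
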